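# The Cost of Dominant Truth-telling in Top Trading Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a dynamic mechanism ask much less than the direct mechanism and still make truth-telling dominant? We study this question for top trading cycles in a housing market with $n$ agents, each of whom finds at most $d$ other houses acceptable. The direct mechanism elicits on the order of $nd\log n$ bits, and a known ex-post incentive compatible procedure elicits $O(n\log n)$. We prove that for $d\le\sqrt n$, every dominant-strategy gradual mechanism elicits $\Omega(nd\log n)$ bits in the worst case, whatever its questions and information structure. For mechanisms that never ask how an agent ranks the houses below her assignment, the same bound holds for every $d$. With unrestricted strict preferences, this gives $\Omega(n^{3/2}\log n)$ in general and a tight $\Theta(n^2\log n)$ for the latter class. The bounds apply both to message length and to what the administrator learns. They follow from a restriction that dominance places on what an agent may learn about the owners of the houses she can obtain.

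**Keywords:** gradual mechanism, dominant strategy, top trading cycles, communication complexity, privacy, hierarchical exchange rule

## 1 Introduction

A strategy-proof rule can always be implemented by asking every agent for her entire preference. Much of this information is never used. A dynamic procedure can choose each question in light of earlier answers, which may save effort and protect privacy. But such a question tells its recipient something about those answers, and she may react. Wang and Zheng (2025) characterize when reactions leave truth-telling dominant in a given *gradual mechanism*, and they ask how much room for design this requirement leaves. We give a quantitative answer for top trading cycles (TTC), the rule underlying their second application.

Consider the following *chain mechanism* for a housing market. Ask one agent for her favorite remaining house, then ask its owner, and continue until a cycle closes. Remove the cycle and resume from the end of the chain. This finds the TTC allocation with at most two questions per agent on average (Gonczarowski and Thomas, 2024, Observation 6.4), and truth-telling is an ex-post equilibrium.

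Truth-telling is not dominant, however. Suppose agent 1 is asked first and prefers house 2 to house 3 to her own. Agent 2 keeps her house. Agent 3 keeps hers if house 2 has already left, and otherwise names house 1. Then agent 1 makes no trade if she is truthful, but obtains house 3 if she names it first.

One might hope to repair this by hiding reports, postponing questions, or asking coarser ones. We show that for lists of length at most $\sqrt n$, no repair improves on the worst case of the direct mechanism by more than a constant factor. The same holds for lists of any length if the mechanism is *tail-blind*, meaning that it never learns how an agent ranks the houses below the one she receives. The table gives the least worst-case number of bits elicited from $n$ agents with lists of length at most $d$.

| Requirement | Bits | Range |
|---|---|---|
| Ex-post incentive compatibility (known) | $\Theta(n\log n)$ | all $d$ |
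| Dominance, any information structure | $\Theta(nd\log n)$ | $d\le\sqrt n$ |
| Dominance, tail-blind | $\Theta(nd\log n)$ | all $d$ |
| Dominance, public reports | $\Theta(nd\log n)$ | all $d$ |

For general mechanisms and $d>\sqrt n$, we prove a lower bound of order $n^{3/2}\log n$ and leave the exact order open.

Section 2 sets out the model, Section 3 states the main results, Section 4 applies them, and Section 5 concludes. All proofs are in the appendix.

*Outline of results.* An agent's *menu* is the set of houses she can obtain given the others' reports. Theorem 1, which assumes $d\ge2$, concerns an agent who may still choose between two other agents' houses in her menu. It shows that the owners in her menu cannot affect anything she has observed, unless they change the menu itself. The administrator therefore cannot follow a chain of pointers without regard to who supplied them.

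Theorem 2 turns this restriction into the lower bounds. When three agents point to one another in a cycle, one of them must be the first to narrow down her favorite. We show that she must then give the same answers at other profiles, where that house leaves without her. These unused answers accumulate over many rounds and many agents.

*Comparison with Wang and Zheng (2025) and Mackenzie and Zhou (2022).* Both papers give conditions for checking a given mechanism. Their sufficient conditions permit a reaction to an agent whose outcome is already settled on one of the two paths being compared. Theorem 1 is a necessary condition of a similar kind, stated in terms of TTC menus. Its first step, Lemma 1, adapts the reaction argument behind Wang and Zheng's Theorem 2. Our lower bounds range over all game trees and information structures.

*Sketch of applications.* Suppose reports are made public after each stage, with $n\ge5$ and $d\ge2$. Then, whenever all lists have full length, all agents must submit their entire lists simultaneously. We also extend the lower bounds to every efficient allocation rule that guarantees distinct objects to many agents, including hierarchical exchange rules with many initial owners.

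*Other related literature.* Fadel and Segal (2009) introduced the communication cost of incentives. Rubinstein et al. (2021) separate dominant-strategy from ex-post implementation exponentially in a specially constructed two-bidder domain, allowing imperfect information. Dobzinski, Ron and Vondrák (2022) and Qiu (2026) prove lower bounds for standard auction domains with public messages, and the former leave private channels for future research. All of these dominance lower bounds use an opponent who reacts to a message, as we do.

For TTC, Li (2017) rules out obviously dominant implementation with three owners, and our three-agent cycle echoes that obstruction. Haupt and Hitzig (2021) show that no efficient and individually rational rule has a contextually private protocol, regardless of incentives. Gonczarowski and Thomas (2024) prove quadratic bounds for describing one agent's influence on others. We know of no earlier lower bound on what must be elicited to run TTC, beyond the order $n\log n$ needed to name its outcome.

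## 2 Framework

### 2.1 Environments

Let $N=\{1,\dots,n\}$. Agent $i$ owns house $i$ and cares only about the house she receives. Fix $1\le d\le n-1$. Her type space $\Theta_i$ consists of the strict rankings of $N$ in which at most $d$ houses precede $i$. These houses, in order, form her *list*. The case $d=n-1$ is the unrestricted domain. Let $\Theta_i^\circ$ contain the types whose lists have length exactly $d$. Write $\operatorname{top}(\theta_i,R)$ for the favorite house of $\theta_i$ in $R\subseteq N$. Logarithms are in base 2.

The TTC rule $f$ (Shapley and Scarf, 1974) lets each remaining agent point to her favorite remaining house, executes and removes a cycle, and repeats. The order of removal does not affect the result. The rule is individually rational and strategy-proof (Roth, 1982). On the unrestricted domain, it is the only efficient, individually rational and strategy-proof rule (Ma, 1994).

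Given $\theta_{-i}$, let $i$ point nowhere and remove cycles until none is left. The remaining set $M$ is $i$'s *menu*. Every chain of pointers in $M$ ends at $i$, so $f_i(\theta_i,\theta_{-i})=\operatorname{top}(\theta_i,M)$. The agents outside $M$ make the same trades whatever the agents in $M$ report. This description is standard; see Gonczarowski, Heffetz and Thomas (2023).

### 2.2 Gradual Mechanisms

Following Wang and Zheng (2025), a *gradual mechanism* is a finite extensive game form with perfect recall, no chance moves, and possibly simultaneous moves. At each information set $I$ of agent $i$, her actions partition a set $\Theta(I)\subseteq\Theta_i$ into non-empty parts. This set is her previous action, or $\Theta_i$ if she has not yet acted. We allow an information set to have a single action.

A profile $\theta$ determines a *path*, on which every agent truthfully takes the action containing her type. The mechanism *implements* $f$ if this path always ends in the outcome $f(\theta)$. It is *incentive compatible* if, for every type of every agent, truth-telling is a best response to all strategies of the others.

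The profiles whose paths pass through a history $h$ form a product set $\prod_i\Theta_i(h)$. Say that $\theta_{-i}$ *reaches* an information set $I$ of agent $i$ if the path of $(\theta_i,\theta_{-i})$ visits $I$ for some $\theta_i$. It then does so for every $\theta_i\in\Theta(I)$. By perfect recall, $\theta_{-i}$ also reaches every information set of $i$ that precedes $I$.

Any finite deterministic game form with perfect recall that implements $f$ in dominant strategies yields an incentive compatible gradual mechanism. One prunes the unused histories and labels each action by the types that take it (Li, 2017; Mackenzie, 2020). This lengthens no message.

**Definition 1.** A *cost function* assigns a number $\ell(I,A)\ge0$ to each action $A$ at each information set $I$, with $\sum_A2^{-\ell(I,A)}\le1$ for every $I$. The cost $C_i(\theta)$ is the sum of these numbers over $i$'s actions on the path of $\theta$, and $C(\theta)=\sum_iC_i(\theta)$.

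Two examples matter most.

- *Communication.* Here $\ell(I,A)$ is the length of the answer $A$ in a prefix-free binary code.
- *Privacy loss.* Here $\ell(I,A)=\log(|\Theta(I)|/|A|)$. At the terminal history $z$, agent $i$'s cost is $\log(|\Theta_i|/|\Theta_i(z)|)$, which measures how far the administrator has narrowed down her type.

Our lower bounds hold for every cost function, and our upper bounds hold for these two. Messages from the administrator are free.

**Definition 2.** A gradual mechanism implementing $f$ is *tail-blind* if $(\theta_i',\theta_{-i})$ and $\theta$ have the same path whenever $\theta_i'$ and $\theta_i$ coincide from the top down to and including $f_i(\theta)$. It is *public* if every information set is a single history.

In a public mechanism, agents may move simultaneously but observe all earlier stages. Tail-blindness is the counterpart of the protection that an ascending auction gives to the winner's value. It holds whenever each question concerns only an agent's favorite in a set that contains her eventual assignment.

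### 2.3 Preliminary Results

**Proposition 1.** *For any gradual mechanism implementing $f$, any cost function and any distribution over profiles, the expected cost is at least the entropy of the terminal history. In particular, it is at least $\log((n-1)!)$ when the agents' first choices form a uniformly random cycle through $N$.*

There are three benchmarks. In the *direct mechanism*, all agents submit their lists at once. In *Gale's mechanism*, all agents privately name their favorite houses, all cycles are removed, and the remaining set is announced. Those whose named house has left then name another, and so on. The chain mechanism was described in the introduction. The following facts are known in substance (Mackenzie and Zhou, 2022; Gonczarowski and Thomas, 2024).

**Proposition 2.** *Measure cost by communication or by privacy loss. The direct mechanism and Gale's mechanism are incentive compatible and cost $O(nd\log n)$. The former is public and the latter is tail-blind. The chain mechanism is tail-blind, can be run publicly, makes truth-telling an ex-post equilibrium, and costs $O(n\log n)$.*

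## 3 Main Results

### 3.1 A Restriction on Disclosure

**Theorem 1.** *Let $d\ge2$, and take an incentive compatible gradual mechanism implementing $f$. Suppose $\theta_{-i}$ gives agent $i$ the menu $M$ and reaches her information set $I$. Suppose also that two types in $\Theta(I)$ have different favorites in $M$, neither of which is house $i$. Then $I$ is reached by every $\theta'_{-i}$ that agrees with $\theta_{-i}$ outside $M$ and gives her the same menu.*

An information set records every question and message the agent has received. So, while two such houses remain possible, her whole experience is determined by her own type and by the identities and types of the agents who trade without her.

The proof starts from a local observation. Suppose that $i$'s choice between two reports affects $j$'s assignment under each of two types of $j$. Then $i$ must make that choice without being able to tell those types apart. Many owners in the menu are unaffected by a given choice of $i$, so this does not apply to them directly. We show that the other owners' types can be changed, one permissible step at a time, until it does.

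### 3.2 The Cost of Dominance

**Theorem 2.** *There are constants $\gamma>0$ and $n_0$ such that, for all $n\ge n_0$ and $1\le d\le n-1$, the following holds for every incentive compatible gradual mechanism implementing $f$ and every cost function.*

1. *Some profile costs at least $\gamma\,n\min\{d,\sqrt n\}\log n$.*
2. *If the mechanism is tail-blind, some profile costs at least $\gamma\,nd\log n$.*

*Each bound also holds in expectation under a distribution over profiles that does not depend on the mechanism.*

By Proposition 2, the first bound is tight for $d\le\sqrt n$ and the second is always tight. Among tail-blind mechanisms on the unrestricted domain, ex-post incentives require $O(\log n)$ bits per agent on average. Dominance requires $\Omega(n\log n)$ bits per agent in the worst case, the same order as a complete ranking.

The last sentence of the theorem extends the bounds to lotteries over such mechanisms. The proof uses dominance only against one reacting opponent, with everyone else truthful. Our constant $\gamma$ is very small and $n_0$ is very large; we have not optimized either.

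Theorem 1 does not by itself make any profile expensive. An administrator who knew every menu could ask one question per agent. Moreover, she can postpone questioning an agent until those who guided her search have left. The proof must show that no schedule of questions exploits this well.

We use profiles at which pairs of agents leave one after another. In each round, everyone else points to one member of the departing pair. Fix a round. Theorem 1 gives each remaining agent a questionnaire that she must face if all remaining houses turn out to be in her menu.

Now let three agents point to one another in a cycle, and let all other chains lead into it. Each of the three faces her questionnaire. Let $u$ be the first to narrow her favorite to roughly $\sqrt n$ candidates. At that moment, the agent she points to could still leave with someone else, starting a long sequence of departures that excludes $u$. Theorem 1 forces $u$ to give the same answers at the corresponding hard profile.

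We construct three such continuations at once, one for each member of the cycle. It follows that a typical agent reveals about $\frac12\log n$ bits in a constant fraction of the rounds. A coding argument shows that these amounts add up across rounds.

The three continuations must involve disjoint sets of agents. Independent continuations of length up to a small multiple of $\sqrt n$ usually do, which explains the threshold in part 1. Tail-blindness allows longer continuations to be correlated without affecting the questionnaires.

## 4 Applications

### 4.1 An Application to Public Mechanisms

Wang and Zheng (2025) ask how open an ascending auction can be. For TTC, publishing all reports after each stage leaves no scope for gradual revelation when lists have full length.

**Proposition 3.** *Let $n\ge5$ and $d\ge2$. Every public incentive compatible gradual mechanism implementing $f$ has a history $h$ with two properties. It lies on the path of every profile in $\prod_i\Theta_i^\circ$. For every agent $i$, any two types in $\Theta_i^\circ$ with different lists take different actions at $h$. Consequently, a uniformly random profile in $\prod_i\Theta_i^\circ$ has expected cost at least $nd\log((n-1)/e)$.*

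On the unrestricted domain, if everyone finds every house acceptable, the agents must therefore submit their complete rankings simultaneously. This is so even when all of them receive their first choices.

### 4.2 An Application to Hierarchical Exchange Rules

Now allow any finite sets of agents and objects. Each agent receives at most one object, may have any strict ranking of the objects, and prefers every object to none. A rule *guarantees* an object to an agent if she always receives something at least as good. The definitions in Section 2.2 apply unchanged.

**Proposition 4.** *Suppose an efficient rule guarantees distinct objects to $w\ge n_0$ agents. Every incentive compatible gradual mechanism implementing it has worst-case cost at least $\gamma w^{3/2}\log w$. If the mechanism is tail-blind, the cost is at least $\gamma w(w-1)\log w$.*

The hierarchical exchange rules of Pápai (2000) are efficient and guarantee each initial owner her objects. The proposition thus applies with $w$ equal to the number of initial owners. Its second bound covers the renunciation-designation-assertion mechanisms studied by Wang and Zheng (2025), whose questions concern only an agent's favorite remaining object. A serial dictatorship, with one owner at a time, needs just one report per agent.

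## 5 Conclusion

In a housing market, adaptive questioning can reduce the information elicited by a factor of the list length. Requiring dominant strategies removes this worst-case gain, up to a constant, if lists have length at most $\sqrt n$, if the mechanism is tail-blind, or if reports are public.

Two questions remain open. For general mechanisms on the unrestricted domain, the optimal cost lies between orders $n^{3/2}\log n$ and $n^2\log n$. A mechanism that beats the latter order would have to conceal some reports and ask about houses that agents rank below their assignments. Our results also do not cover hidden chance moves when truth-telling is dominant only in expectation.

# Appendix

## A Proofs

### A.1 Proofs for Section 2

**Proof of Proposition 1.** At every information set, independently choose each action $A$ with probability at least $2^{-\ell(I,A)}$. A terminal history of cost $C$ then has probability at least $2^{-C}$. These numbers therefore sum to at most 1, and Gibbs' inequality gives the first claim. For the second, the terminal history determines the outcome, which is uniform over $(n-1)!$ allocations. ∎

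**Proof of Proposition 2.** The claims about the direct mechanism are immediate.

In the other two mechanisms, each report names an agent's favorite remaining house, so both are tail-blind. An agent who makes $k$ reports sends at most $k\lceil\log n\rceil$ bits. Every ranking that begins with the named houses in order, followed by her own if she has not named it, is consistent with her reports. Her privacy loss is thus at most $(k+1)\log n$.

In Gale's mechanism, $k\le d+1$. The chain mechanism uses one first report per agent and at most one further report per cycle. Truth-telling is an ex-post equilibrium there, because any deviation against truthful opponents follows the path of some type and $f$ is strategy-proof.

For dominance in Gale's mechanism, fix the strategies of the agents other than $j$. Compare a truthful play of $j$ with a deviation. While she remains in both plays, the remaining sets and the other agents' pointers coincide. Suppose she leaves in round $r$ when truthful, and in round $r'$ with house $x$ when deviating. If $r'\ge r$, then $x$ is present in round $r$. If $r'<r$, a chain leads from $x$ to $j$ in round $r'$ of both plays, and it persists until $j$ leaves. In either case, $x$ is present when truthful $j$ receives her favorite remaining house. ∎

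### A.2 Proofs for Section 3

Fix an incentive compatible gradual mechanism implementing $f$. Until the proof of Theorem 2 itself, assume $d\ge2$.

Suppose $\alpha,\beta\in\Theta_i$ lead to different outcomes against $\theta_{-i}$. Their paths part at an information set of $i$, which we denote by $\sigma(\alpha,\beta\mid\theta_{-i})$. It is the only information set reached by $\theta_{-i}$ at which $\alpha$ and $\beta$ belong to different actions. Given $\alpha$ and $\beta$, call $j\ne i$ *sensitive* at $\theta_{-i}$ if $f_j(\alpha,\theta_{-i})\ne f_j(\beta,\theta_{-i})$.

**Lemma 1.** *If $\theta_{-i}$ and $\theta'_{-i}$ differ only in $j$'s type and $j$ is sensitive at both, then $\sigma(\alpha,\beta\mid\theta_{-i})=\sigma(\alpha,\beta\mid\theta'_{-i})$.*

*Proof.* Fix the types of the agents other than $i$ and $j$. For a type $\tau$ of $j$, let $g_\alpha(\tau)$ and $g_\beta(\tau)$ be her assignments under $\alpha$ and $\beta$. If they differ, call $\tau$ sensitive and write $\sigma(\tau)$ for the separating information set. By strategy-proofness, $g_\alpha(\tau)$ and $g_\beta(\tau)$ are her favorites in the ranges $O_\alpha$ and $O_\beta$ of these functions.

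*Claim.* If $\tau$ and $\tau'$ are sensitive and $\tau$ strictly prefers $g_\alpha(\tau')$ to $g_\beta(\tau)$, then $\sigma(\tau)=\sigma(\tau')$. The same holds with $\alpha$ and $\beta$ exchanged.

Suppose $\sigma(\tau)\ne\sigma(\tau')$. Then the paths of $(\beta,\tau)$ and $(\alpha,\tau')$ share no information set at which $i$ acts differently on the two, since such a set would equal both $\sigma(\tau)$ and $\sigma(\tau')$. Hence a single strategy of $i$ follows $\beta$ on the first path and $\alpha$ on the second. Let $i$ play it, with the remaining agents truthful. Type $\tau$ receives $g_\beta(\tau)$ by telling the truth and $g_\alpha(\tau')$ by imitating $\tau'$. This contradicts dominance and proves the claim.

Now take any sensitive $\tau$ and $\tau'$. Let $o$ be the assignment that $\tau$ prefers among her two, and define $o'$ likewise for $\tau'$. Each lies in exactly one of $O_\alpha$ and $O_\beta$. By symmetry, assume $o\in O_\alpha\setminus O_\beta$. If $o'=o$, the claim applies directly.

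Otherwise let $\tau''$ have the list $(o,o')$. By individual rationality, neither house is $j$'s own. Then $g_\alpha(\tau'')=o$, so $\tau''$ is sensitive and the claim gives $\sigma(\tau)=\sigma(\tau'')$. If $o'\in O_\beta\setminus O_\alpha$, then $\tau'$ strictly prefers $g_\beta(\tau'')=o'$ to $g_\alpha(\tau')$. If $o'\in O_\alpha\setminus O_\beta$, then $\tau''$ strictly prefers $g_\alpha(\tau')=o'$ to $g_\beta(\tau'')$. In both cases, the claim gives $\sigma(\tau'')=\sigma(\tau')$. ∎

**Proof of Theorem 1.** Let $\alpha,\beta\in\Theta(I)$ have distinct favorites $x,y\ne i$ in $M$. Both paths visit $I$, so $\sigma(\alpha,\beta\mid\theta_{-i})$ equals or follows $I$. It suffices to show that $\sigma(\alpha,\beta\mid\theta'_{-i})$ is the same information set.

Keep the types outside $M$ fixed. These agents trade among themselves and can be ignored. A *configuration* is a profile for $M\setminus\{i\}$ under which pointing to favorites in $M$ leads every agent to $i$. Let $P_x$ and $P_y$ be the chains from $x$ and $y$ to $i$, endpoints included. The agents in $P_x$ trade as a cycle under $\alpha$, and those in $P_y$ do so under $\beta$.

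A *move* passes from one configuration to another by changing the type of one agent, who is sensitive both before and after. By Lemma 1, moves preserve $\sigma$. Call an agent *plain* if her list is $(i)$ and she ranks the unacceptable houses by index. We show that every configuration can be moved to the one in which all agents are plain.

*Step 1. If $x\notin P_y$, we can make every agent in $P_x\setminus P_y$ plain without changing anyone else. The same holds with $x$ and $y$ exchanged.*

Treat these agents in reverse order along $P_x$. Just before and just after her change, the agent being treated lies on the chain from $x$. So under $\alpha$ she receives the house she points to. That house belongs either to a member of $P_y$ or to a plain agent outside $P_y$. Under $\beta$, it is traded within $P_y$ in the first case and kept by its owner in the second. The agent is thus sensitive before and after.

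*Step 2. We can make both $x$ and $y$ plain.*

Either $x\notin P_y$ or $y\notin P_x$; assume the former. Step 1 makes $x$ plain. Then $P_x=\{x,i\}$, and Step 1 makes $y$ plain.

*Step 3. If $x$ and $y$ are plain and the set $U$ of non-plain agents in $M\setminus\{i\}$ is non-empty, we can make $U$ smaller.*

Under $\beta$, agents $i$ and $y$ trade, and the plain agents other than $x$ and $y$ keep their houses. This leaves $U\cup\{x\}$. Note also that while $x$ and $y$ both point to $i$, both are sensitive. There are two cases.

(a) Every agent in $U$ has her favorite in $U\cup\{x\}$ inside $U$. These favorites then form a cycle within $U$; let $j$ lie on it. Give $x$ the list $(j)$. No agent points to $x$ in $M$, so this is a configuration. Agent $x$ receives $j$ under $\alpha$. Under $\beta$ she does not, because the cycle through $j$ trades. The change is therefore a move, and Step 1 makes both $x$ and $j$ plain.

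(b) Some $j\in U$ has $x$ as her favorite in $U\cup\{x\}$. Move $x$ to the list $(i,j)$. Now house $x$ goes to $j$ under $\beta$ and to $i$ under $\alpha$. This remains true if $j$'s list becomes $(i,x)$, so that change is a move. Make it, and then move $x$ back to being plain. Next give $y$ the list $(j)$. She receives $j$ under $\beta$, whereas under $\alpha$ agents $i$ and $x$ trade and $j$ keeps her house. This too is a move, and Step 1 makes both $y$ and $j$ plain.

Repeating Step 3 completes the proof. ∎

We now prepare the proof of Theorem 2. Let $n$ be large, and fix an integer $T\ge1$ with $2T+1\le d$. We treat two cases together:

- **(G)** $T\le\sqrt n/100$.
- **(B)** $T\le n/100$ and the mechanism is tail-blind.

*The hard distribution.* A *record* $\rho_t$ of length $t\le T$ consists of distinct agents $a_1,b_1,\dots,a_t,b_t$ and a type for each. Put $R_s=N\setminus\{a_1,b_1,\dots,a_s,b_s\}$. For $w\in R_s$, put

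$$L_s(w)=\{\lambda\in\Theta_w^\circ:\ \operatorname{top}(\lambda,R_{m-1})=a_m\text{ for }m=1,\dots,s\}.$$

For every $s\le t$, the types in the record must satisfy

$$\theta_{a_s}\in L_{s-1}(a_s),\quad\theta_{b_s}\in L_{s-1}(b_s),\quad\operatorname{top}(\theta_{a_s},R_{s-1})=b_s,\quad\operatorname{top}(\theta_{b_s},R_{s-1})=a_s.\tag{1}$$

The pairs in a record thus trade in order, whatever the others report.

The *frame* of $\lambda\in L_t(w)$ specifies the positions of the houses outside $R_t\setminus\{w\}$. Membership in $L_t(w)$ depends only on the frame. So a uniformly random $\lambda\in L_t(w)$ orders $R_t\setminus\{w\}$ uniformly and independently of its frame. Since $2t<d$, its favorite in $R_t$ is never $w$, and is uniform on $R_t\setminus\{w\}$.

Define a distribution $\mu$ over profiles as follows. Draw distinct $a_1,b_1,\dots,a_T,b_T$ uniformly, and draw their types independently and uniformly subject to (1). Arrange $R_T$ in a uniformly random cycle. Give each $w\in R_T$ an independent type, uniform among those in $L_T(w)$ whose favorite in $R_T$ is her successor. Every agent in $R_T$ then has the menu $R_T$.

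Draw $\theta$ from $\mu$ and $u$ uniformly from $R_T$, and write $\lambda=\theta_u$. Call $(u,\lambda,\rho_T)$ the *scenario*. Conditional on $\rho_t$ with $t<T$, it can be generated in three steps.

- **(S1)** Draw $u$ uniformly from $R_t$. Given $u$, independently draw $\lambda$ uniformly from $L_t(u)$ and a uniform ordering $\pi$ of $R_t\setminus\{u\}$. Set $a=a_{t+1}=\operatorname{top}(\lambda,R_t)$.
- **(S2)** Draw $\theta_a$ uniformly among the types in $L_t(a)$ whose favorite in $R_t$ is not $u$. Let $b_{t+1}$ be that favorite.
- **(S3)** For $s=t+2,\dots,T$, set $a_s=\operatorname{top}(\lambda,R_{s-1})$, and let $b_s$ be the first agent of $\pi$ in $R_{s-1}\setminus\{a_s\}$. Draw the remaining types of the record uniformly subject to (1).

Indeed, given $u$ and the first $s-1$ pairs, $\lambda$ is uniform on $L_{s-1}(u)$, and $\pi$ independently orders $R_{s-1}\setminus\{u\}$ uniformly. Each new pair is therefore uniform among the remaining pairs that avoid $u$, and $\lambda$ is finally uniform on $L_T(u)$, as under $\mu$.

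*Questionnaires.* Fix $\rho_t$ with $t<T$, and fix $w\in R_t$. The *reference profile* for $w$ gives the agents outside $R_t$ their recorded types. It gives each other agent in $R_t$ a fixed type with the list $(w)$. Thus $w$'s menu is $R_t$.

Call a non-empty subset of $L_t(w)$ *narrow* if some set of at most $\sqrt n$ houses in $R_t\setminus\{w\}$ contains the favorites in $R_t$ of at least $9/10$ of its members. For each narrow set, fix one such set of houses, its *shortlist*. The set $L_t(w)$ itself is not narrow.

For $\lambda\in L_t(w)$, follow the path of $\lambda$ against the reference profile. Agent $w$ eventually takes an action $A$ for which $A\cap L_t(w)$ is narrow, because her last action determines her assignment. Consider the first such action. Let $I_t(w,\lambda)$ be the information set where she takes it, and let $S_t(w,\lambda)$ be the shortlist of $A\cap L_t(w)$. The set

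$$K_t(w,\lambda)=\Theta(I_t(w,\lambda))\cap L_t(w)$$

is not narrow. The first narrow sets partition $L_t(w)$. Hence, for uniform $\lambda\in L_t(w)$,

$$\Pr\big[\operatorname{top}(\lambda,R_t)\in S_t(w,\lambda)\big]\ge 9/10.\tag{2}$$

In case (B), the objects $I_t$, $S_t$ and $K_t$ depend on $\lambda$ only through its frame and its favorite in $R_t$. This is because those two determine $\lambda$ down to $w$'s assignment at the reference profile.

**Lemma 2.** *Draw $\lambda$ uniformly from $L_t(w)$, and then $\lambda'$ uniformly from $K_t(w,\lambda)$. Let $\varphi_w$ be the density of $\lambda'$ with respect to the uniform distribution on $L_t(w)$. Under that uniform distribution, $\mathbb E[\varphi_w^2]\le2$.*

*Proof.* For each possible value $I$ of $I_t(w,\lambda)$, let $p_I$ be its probability. Let $m_I$ be the uniform measure of $K_I=\Theta(I)\cap L_t(w)$. Then $\varphi_w=\sum_I(p_I/m_I)\mathbf 1_{K_I}$.

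All these information sets are reached by the reference profile. If $K_I$ and $K_J$ intersect, then $I$ and $J$ lie on one path, say with $I\preceq J$, and so $K_J\subseteq K_I$. Also $\sum_{J\succeq I}p_J\le m_I$, because $I_t(w,\lambda)\succeq I$ implies $\lambda\in K_I$. Therefore

$$\mathbb E[\varphi_w^2]\le2\sum_I\frac{p_I}{m_I}\sum_{J\succeq I}p_J\le2.\qquad∎$$

Say that a scenario is *exposed at $t$* if both of the following hold:

- $a_{t+1}\in S_t(u,\lambda)$;
- $I_t(u,\lambda)$ is reached by every $\theta_{-u}$ that agrees with $\rho_T$ and gives $u$ the menu $R_T$.

**Lemma 3.** *In both cases (G) and (B), conditional on any record $\rho_t$ with $t<T$, the scenario is exposed at $t$ with probability at least $\delta=10^{-10}$.*

*Proof.* Write $r=|R_t|\ge0.98n$. The index $k$ is taken modulo 3.

*Step 1: three coupled draws.* Draw distinct $u_1,u_2,u_3$ uniformly from $R_t$. Given these, make the following draws independently. Let $\lambda_k$ be uniform among the types in $L_t(u_k)$ whose favorite in $R_t$ is $u_{k+1}$. Let $\pi_k$ be a uniform ordering of $R_t\setminus\{u_k\}$.

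Let $Z_k$ consist of the best $2T+1$ houses of $R_t\setminus\{u_k\}$ under $\lambda_k$, together with the first $2T$ other entries of $\pi_k$. Thus $|Z_k|=4T+1$, $u_{k+1}\in Z_k$ and $u_k\notin Z_k$.

Condition on the event $E$ that $Z_1,Z_2,Z_3$ are pairwise disjoint, and let $Z$ be their union. Then draw each $\lambda_k'$ independently and uniformly from $K_t(u_k,\lambda_k)$, and put $c_k=\operatorname{top}(\lambda'_k,R_t)$. Denote the resulting distribution by $Q$. It has three properties.

**(Q1)** *Each triple $(u_k,\lambda_k,\pi_k)$ has the distribution in (S1).*

This is true before conditioning. The probability of $E$ given the triple depends only on $(u_k,u_{k+1},Z_k)$. All possible values of the latter are equivalent under permutations of $R_t$, so this probability is constant.

**(Q2)** *Given $(u_k,\lambda_k,\pi_k)$, the density of $\lambda'_{k+1}$ with respect to the uniform distribution on $L_t(u_{k+1})$ is at most $3\varphi_{u_{k+1}}$.*

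Consider case (G). Before conditioning, and given $u_1,u_2,u_3$, the sets $Z_k\setminus\{u_{k+1}\}$ are independent uniform subsets of $R_t\setminus\{u_k,u_{k+1}\}$ of size $4T$. A union bound shows that $E$ fails with probability at most $3(4T+2)4T/(r-2)<1/2$. Before conditioning, and given the triple, $\lambda_{k+1}$ is uniform subject to its favorite not being $u_k$. Its density is then at most $(r-1)/(r-2)$. Conditioning on $E$ at most doubles this, which gives the bound.

In case (B), only the frame and the favorite of $\lambda_{k+1}$ affect the draw of $\lambda'_{k+1}$. The frame is independent of the orderings that determine $E$. By symmetry, given the triple and $E$, the favorite $u_{k+2}$ is uniform on $R_t\setminus(Z_k\cup\{u_k\})$. This set has at least $(r-1)/2$ elements. So each combination of frame and favorite has at most twice its probability under the uniform distribution.

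**(Q3)** *Let $F$ be the event that $u_{k+1}\in S_t(u_k,\lambda_k)$ for all $k$, and that $c_1,c_2,c_3$ are distinct and lie outside $Z$. Then $Q(F)\ge3\cdot10^{-4}$.*

By (Q1) and (2), the three shortlist conditions hold together with probability at least $7/10$. Since $K_t(u_k,\lambda_k)$ is not narrow, $c_k$ avoids any given set of at most $\sqrt n$ houses with probability at least $1/10$.

In case (G), $|Z|+2=12T+5\le\sqrt n$. Drawing the three types $\lambda_k'$ in turn gives $Q(F)\ge7\cdot10^{-4}$.

In case (B), consider the event that the shortlist conditions hold and the $c_k$ are distinct and outside $\{u_1,u_2,u_3\}$. The same argument gives it probability at least $7\cdot10^{-4}$. This event is determined by the agents $u_k$, the frames of the $\lambda_k$, and the types $\lambda'_k$. Moreover, the $\lambda'_k$ depend on the earlier draws only through those agents and frames. Given all these data, $Z\setminus\{u_1,u_2,u_3\}$ is therefore, by symmetry, a uniform subset of size $12T$ of the other $r-3$ agents. It misses the three $c_k$ with probability at least $1-36T/(r-3)\ge1/2$.

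*Step 2: on $F$, one of three scenarios is exposed.* Build a scenario $X_k$ by applying (S3) to

$$(u,\lambda,\pi,\theta_a)=(u_k,\lambda_k,\pi_k,\lambda'_{k+1}).$$

Its first new pair is $(u_{k+1},c_{k+1})$. This is admissible because $u_k\in Z$, so $c_{k+1}\ne u_k$.

Let $W_k$ contain the agents in pairs $t+1,\dots,T$ of $X_k$. There are at most $2T$ of them. Hence (S3) uses only the best $2T+1$ houses of $R_t$ under $\lambda_k$ and the first $2T$ entries of $\pi_k$, and

$$u_{k+1}\in W_k\subseteq Z_k\cup\{c_{k+1}\},\qquad\operatorname{top}(\lambda_k,R_t\setminus W_k)\in Z_k.\tag{3}$$

In particular, $W_1,W_2,W_3$ are disjoint. We can therefore define a single profile $\theta^*$ as follows.

- Agents outside $R_t$ have their recorded types.
- Each $u_k$ has type $\lambda_k$.
- Agents in $W_k\setminus\{u_{k+1}\}$ have their types from $X_k$. Their favorite in $R_t$ is $u_{k+1}$.
- Everyone else has the list $(u_1,u_2)$.

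In $R_t$, every chain leads into the cycle $u_1\to u_2\to u_3\to u_1$. So each $u_k$ has the menu $R_t$ at $\theta^*$, as at her reference profile. Write $I^k=I_t(u_k,\lambda_k)$. The set $\Theta(I^k)$ contains $\lambda_k$ and $\lambda'_k$. Their favorites in $R_t$ are $u_{k+1}$ and $c_k$, which differ from each other and from $u_k$. By Theorem 1, the path of $\theta^*$ visits all of $I^1,I^2,I^3$.

Let $h$ be the first history on this path that belongs to one of them, say $h\in I^k$. Agent $u_{k+1}$ has not acted at $I^{k+1}$ before $h$. Thus

$$\lambda'_{k+1}\in\Theta(I^{k+1})\subseteq\Theta_{u_{k+1}}(h).$$

Change her type to $\lambda'_{k+1}$ and call the new profile $\theta^{**}$. Its path still passes through $h$, so $\theta^{**}_{-u_k}$ reaches $I^k$.

The profile $\theta^{**}$ agrees with the record of $X_k$, so the agents in $W_k$ leave in pairs without $u_k$. Afterwards $u_{k+2}$ points to $u_k$, and every remaining agent other than these two points to one of them. Hence $u_k$'s menu is $R_t\setminus W_k$, which is the set $R_T$ of $X_k$.

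In this menu, the favorite of $\lambda_k$ lies in $Z_k$ by (3). The favorite of $\lambda'_k$ is still $c_k$, since $c_k\notin W_k$. These two houses differ, and neither is $u_k$. A second application of Theorem 1 shows that $I^k$ is reached by every profile of the others with this record and this menu. The shortlist condition is part of $F$, so $X_k$ is exposed at $t$.

*Step 3: returning to $\mu$.* Let $\varepsilon(u,\lambda,\pi,\theta_a)$ be the probability, over the draws in (S3), that the resulting scenario is exposed at $t$. Set $\varepsilon=0$ if $\operatorname{top}(\theta_a,R_t)=u$. Let $\mathbb E_0$ denote expectation when $(u,\lambda,\pi)$ follows (S1) and $\theta_a$ is uniform on all of $L_t(a)$. Then

$$3\cdot10^{-4}\le\sum_{k=1}^3\mathbb E_Q\big[\varepsilon(u_k,\lambda_k,\pi_k,\lambda'_{k+1})\big]\le9\,\mathbb E_0\big[\varphi_a(\theta_a)\,\varepsilon\big]\le9\sqrt{2\,\mathbb E_0[\varepsilon]}.$$

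The first inequality follows from (Q3) and Step 2, and the second from (Q1) and (Q2). The third uses the Cauchy–Schwarz inequality, Lemma 2 and $\varepsilon^2\le\varepsilon$. Hence $\mathbb E_0[\varepsilon]\ge10^{-8}/18>\delta$. The draw in (S2) excludes only values at which $\varepsilon=0$, so the true probability of exposure is at least $\mathbb E_0[\varepsilon]$. ∎

**Lemma 4.** *Let $g$ be the number of $t\in\{0,\dots,T-1\}$ at which the scenario is exposed. For every cost function,*

$$\mathbb E[C_u(\theta)]\ge\tfrac12\,\mathbb E[g]\log n-2T.$$

*Proof.* Condition on $u$. A record $\rho_T$ has probability

$$p(\rho_T)=\prod_{t=0}^{T-1}\frac{\kappa_t}{|R_t|-1},$$

where $\kappa_t$ is the conditional probability of $(b_{t+1},\theta_{a_{t+1}},\theta_{b_{t+1}})$ given $u$, $\rho_t$ and $a_{t+1}$.

Consider a second way to generate a record. First draw one pure strategy for $u$, choosing each action $A$ at each information set $I$ with probability at least $2^{-\ell(I,A)}$, independently across information sets. Then, for $t=0,\dots,T-1$, toss a fair coin.

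- On tails, draw $a_{t+1}$ uniformly from $R_t\setminus\{u\}$.
- On heads, play the strategy against the reference profile for $u$ given $\rho_t$, with the others truthful. Stop at her first action whose intersection with $L_t(u)$ is narrow, and draw $a_{t+1}$ uniformly from the shortlist. Abort if there is no such action.

In either case, complete $\rho_{t+1}$ according to $\kappa_t$. Let $q(\rho_T)$ be the probability that this procedure outputs $\rho_T$, so that $\sum q(\rho_T)\le1$.

Now fix a possible profile $\theta$, with record $\rho_T$ and $\lambda=\theta_u$. With probability at least $2^{-C_u(\theta)}$, the random strategy agrees with $\lambda$ at all of $u$'s information sets on the path of $\theta$. Suppose it does, and let the scenario be exposed at $t$. Then $I_t(u,\lambda)$ lies on that path, and by perfect recall so do all its predecessors. Against the reference profile, the strategy therefore follows $\lambda$ through $I_t(u,\lambda)$. It produces the shortlist $S_t(u,\lambda)$, which contains $a_{t+1}$.

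With probability $2^{-T}$, the coins show heads exactly at the exposed times. Since $|R_t|-1\ge n/2$,

$$\frac{q(\rho_T)}{p(\rho_T)}\ge2^{-C_u(\theta)-T}\Big(\frac{\sqrt n}{2}\Big)^{g}\ge2^{-C_u(\theta)-2T}\,n^{g/2}.$$

The left side has expectation at most 1. By Jensen's inequality, its logarithm has expectation at most 0. Averaging over $u$ proves the lemma. ∎

**Proof of Theorem 2.** For $d\le2$, both bounds follow from Proposition 1. For $d\ge3$, take

$$T=\min\{\lfloor(d-1)/2\rfloor,\lfloor\sqrt n/100\rfloor\}\ \text{ in part 1},\qquad T=\min\{\lfloor(d-1)/2\rfloor,\lfloor n/100\rfloor\}\ \text{ in part 2}.$$

For large $n$, these are at least $\min\{d,\sqrt n\}/200$ and $d/200$, respectively. Agent $u$ is uniform among $n-2T$ agents, and costs are non-negative. Lemmas 3 and 4 therefore give

$$\mathbb E_\mu[C(\theta)]\ge(n-2T)\,\mathbb E[C_u(\theta)]\ge(n-2T)\,T\Big(\frac\delta2\log n-2\Big)\ge\frac\delta8\,nT\log n$$

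for large $n$. The distribution $\mu$ depends only on $n$, $d$ and $T$. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 3.** Let $h$ be the longest history common to the paths of all profiles in $\prod_i\Theta_i^\circ$. It is not terminal, because $f$ is not constant on this set. So some agent $j$ has two types in $\Theta_j^\circ$ that take different actions at $h$.

*Claim.* Let $M$ contain distinct agents $i$ and $j$, with $|N\setminus M|\ne1$. Suppose $\theta_j,\theta_j'\in\Theta_j^\circ$ take different actions at $h$, and neither has $j$ as its favorite in $M$. Suppose $\alpha,\beta\in\Theta_i^\circ$ have different favorites in $M$, neither of which is $i$. Then $\alpha$ and $\beta$ take different actions at $h$.

To prove this, give the other agents lists of full length. Those in $M$ rank $i$ first, and the first choices of those outside $M$, if any, form a cycle among themselves. Agent $i$ has the menu $M$ under both $\theta_j$ and $\theta_j'$. Under $\theta_j$, the types $\alpha$ and $\beta$ part at a singleton information set $\{h'\}$, where $h'$ equals or follows $h$. By Theorem 1, $\{h'\}$ is also reached under $\theta'_j$. No history after $h$ is consistent with both $\theta_j$ and $\theta'_j$. Thus $h'=h$, proving the claim.

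Apply the claim with $M=N$. Every $i\ne j$ then separates at $h$ any two types in $\Theta_i^\circ$ with different first choices. Applying it again, with one of those agents in the role of $j$, gives the same conclusion for $j$.

Now let $\alpha,\beta\in\Theta_i^\circ$ have different lists, and let $x$ and $y$ be their entries at the first position where they differ. These are their favorites in $M=\{i,x,y\}$. Agent $x$ has two types in $\Theta_x^\circ$ with first choices $i$ and $y$, and these take different actions at $h$. Since $|N\setminus M|\ge2$, the claim shows that $\alpha$ and $\beta$ take different actions at $h$.

On $\prod_i\Theta_i^\circ$, the terminal history thus determines all lists. Each agent has $(n-1)!/(n-1-d)!\ge((n-1)/e)^d$ equally likely lists, and Proposition 1 gives the bound. ∎

**Proof of Proposition 4.** Fix the types of all but the $w$ agents. Restrict those $w$ agents to types that rank the $w$ guaranteed objects first, in any order, followed by the other objects in a fixed order. By the guarantees, they receive exactly these $w$ objects. The induced rule for this housing market is individually rational and efficient. It is also strategy-proof, because the mechanism is incentive compatible. By Ma (1994), it is TTC.

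Keep only the histories on the paths of these profiles, intersect each action with the restricted type space, and omit the forced moves of the other agents. The result is a gradual mechanism for TTC. Its strategies extend to strategies of the original mechanism with the same play, so it is incentive compatible. It is tail-blind if the original is. The original costs still satisfy Definition 1, since actions have only been deleted. Theorem 2 applies with $n=w$ and $d=w-1$. ∎
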